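# Worst-case rates of secant and nonsecant $\mathcal LQN$ methods

Claude

*Autonomous unpublished manuscript*

**Summary.** The $\mathcal LQN$ methods of Di Fiore, Fanelli, Lepore and Zellini project the $BFGS$ matrix, before each update, onto a fixed algebra $\mathcal L$ diagonalized by a unitary transform. Of their two versions, the secant one is regarded as the faster. We show that in the worst case the order is reversed. Let $f$ be smooth and strongly convex, with condition number $\kappa$ relative to some positive definite matrix of $\mathcal L$. With Wolfe line searches, the nonsecant and the secant method reach relative accuracy $\varepsilon$ in $O(\kappa\log\frac1\varepsilon)$ and $O(\kappa^2\log\frac1\varepsilon)$ steps, respectively, plus a term that depends on the initial matrix. The main result is that the exponent 2 is exact. For every such algebra of order $n\ge5$ with a real basis, and every large $\kappa$, there are a convex quadratic of condition number at most $\kappa$, a starting point and an initial matrix for which the secant method with exact line searches needs $\Omega(\kappa^2\log\frac1\varepsilon)$ steps.

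*Mathematics Subject Classification:* 65K10, 90C53, 65F10

## 1 Introduction

This paper compares the rates of convergence of the two $\mathcal LQN$ methods introduced in [7] for minimizing a function $f:\mathbb R^n\to\mathbb R$. Both replace the Hessian approximation $B_k$ by its best Frobenius fit $\mathcal L_{B_k}$ in a matrix algebra $\mathcal L$, and then apply the $BFGS$ update. The *secant* method ($\mathcal S$) searches along $-B_k^{-1}\nabla f(x_k)$, and the *nonsecant* method ($\mathcal{NS}$) along $-\mathcal L_{B_k}^{-1}\nabla f(x_k)$. If $\mathcal L$ is diagonalized by a fast transform, a step of either method costs $O(n\log n)$ flops.

In [7] convergence is proved for $\mathcal{NS}$, while $\mathcal S$ is recommended on intuitive and experimental grounds (see also [1], [4, Sect. 4]). Local superlinear convergence, when the Hessian at the solution lies in $\mathcal L$, is studied in [6]. In [3], [4] convergent secant methods are obtained by changing the algebra at each step, so that the two search directions agree. For the diagonal algebra the update goes back to Gilbert and Lemaréchal [10], and limited memory methods using it on uniformly convex functions are considered in [16]. To our knowledge, the worst-case rate for a fixed algebra has not been determined for either method.

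We ask the following question: *can it be harmful to use the matrix that satisfies the secant equation, and if so, by how much?*

There are reasons to expect a negative answer, at least for quadratics and exact line searches. In that setting $BFGS$ terminates finitely, and its memory-less variant is the conjugate gradient method [17]. The $\mathcal S$ method is itself a conjugate gradient method, with the variable preconditioner $\mathcal L_{B_{k-1}}$. Knyazev and Lashuk [12] showed that an adversary who chooses preconditioners of a given quality can slow such a method down to the corresponding steepest descent rate, and no further.

Nevertheless the answer is positive, and the loss is exactly a squaring of the condition number. Let $\kappa$ be the smallest condition number of $f$ obtainable with a preconditioner from $\mathcal L$. For $n\ge5$ and large $\kappa$, the worst convergence factors over all starting points and initial matrices are

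$$1-\Theta(1/\kappa)\quad\text{for }\mathcal{NS},\qquad\qquad 1-\Theta(1/\kappa^2)\quad\text{for }\mathcal S. \tag{1.1}$$

The upper bounds hold for smooth strongly convex functions and Wolfe line searches (Sect. 3). The lower bounds hold already for quadratics and exact line searches (Sects. 5 and 6). Thus $\mathcal S$ can be slower than unpreconditioned steepest descent by a factor of order $\kappa$. In our example the preconditioners that the method builds for itself raise the condition number from $\kappa$ to order $\kappa^2$, and they never improve.

The upper bounds use the potential of Byrd and Nocedal [2]. The one for $\mathcal{NS}$ is a direct adaptation of the $BFGS$ analysis of Jin, Jiang and Mokhtari [11] (see also [8]). It places $\mathcal{NS}$ among the methods that compete with the best preconditioner of a given class, such as those of [9], [13]. The one for $\mathcal S$ needs, in addition, a quantitative form of the determinant inequality of [7].

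The main work lies in the lower bound for $\mathcal S$. As in the counterexamples of Powell [15] and Dai [5], we look for a cyclic pattern of iterates. There a nonconvex function is fitted to the pattern. Here the function must be a convex quadratic, which leaves much less freedom.

## 2 The $\mathcal LQN$ methods and the $\mathcal L$-condition number

In this section we recall the two methods and define the class of functions on which they are compared. We write *pd* for real symmetric positive definite.

Let $U$ be a unitary matrix and let $\mathcal L=\{U\,\mathrm{diag}(z)\,U^*: z\in\mathbb C^n\}$. As in [7], we always assume that $\mathcal L$ is spanned by real matrices. This covers the circulant, $(-1)$-circulant, Hartley-type, trigonometric and diagonal algebras. Denote by $\mathcal L_B$ the matrix of $\mathcal L$ nearest to $B$ in the Frobenius norm.

**Proposition 2.1.** *There are real orthogonal projections $\Pi_j$ of rank 1 or 2, with sum $I$, whose real linear combinations are the real symmetric matrices of $\mathcal L$. For real symmetric $B$,*

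$$\mathcal L_B=\sum_j\frac{\operatorname{tr}(\Pi_jB)}{\operatorname{tr}\Pi_j}\,\Pi_j. \tag{2.1}$$

*Proof.* Let $u_i$ be the columns of $U$. Complex conjugation maps $\mathcal L$ onto itself, so it permutes the minimal idempotents $u_iu_i^*$. Let the $\Pi_j$ be the sums over the orbits. A matrix $\sum z_iu_iu_i^*$ is real symmetric iff $z$ is real and constant on orbits. Finally $\mathcal L_B=\sum(u_i^*Bu_i)u_iu_i^*$, and $u_i^*Bu_i$ is real and constant on orbits. □

Set $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and

$$\Phi(D,s,y)=D+\frac{yy^T}{y^Ts}-\frac{Dss^TD}{s^TDs}.$$

If $D$ is pd and $y^Ts>0$, then $\Phi(D,s,y)$ is pd, with determinant $\det D\cdot y^Ts/s^TDs$. Given $x_0$ and a pd matrix $B_0$, the methods are

$$D_k=\mathcal L_{B_k},\qquad x_{k+1}=x_k-\lambda_k\begin{cases}B_k^{-1}g_k&\mathcal S\\ D_k^{-1}g_k&\mathcal{NS}\end{cases},\qquad B_{k+1}=\Phi(D_k,s_k,y_k). \tag{2.2}$$

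They stop if $g_k=0$. We require of the step lengths $\lambda_k>0$ only that, for a constant $c>0$,

$$f(x_k)-f(x_{k+1})\ge c\,\frac{(g_k^Ts_k)^2}{y_k^Ts_k}. \tag{2.3}$$

The Wolfe conditions used in [7] are

$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2\,g_k^Ts_k,\qquad 0<c_1<c_2<1.$$

They give (2.3) with $c=c_1(1-c_2)$. On a quadratic, exact line searches give (2.3) with $c=1/2$, and they satisfy the Wolfe conditions whenever $c_1\le1/2$.

**Definition.** *For $P$ pd and $\kappa\ge1$, let $\mathcal F(P,\kappa)$ be the set of differentiable $f$ such that $f(x)-\frac1{2\kappa}x^TPx$ and $\frac12x^TPx-f(x)$ are convex. The $\mathcal L$-condition number $\kappa_{\mathcal L}(f)$ is the infimum of the $\kappa$ such that $f\in\mathcal F(P,\kappa)$ for some pd $P\in\mathcal L$.*

For a quadratic with Hessian $A$, this is the least spectral condition number of $P^{-1/2}AP^{-1/2}$ over pd $P\in\mathcal L$. If $f\in\mathcal F(I,\kappa)$ and $f_*=\min f$, then [14, Sect. 2.1]

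$$\|y_k\|^2\le y_k^Ts_k,\qquad \|s_k\|^2\le\kappa\,y_k^Ts_k,\qquad \|g_k\|^2\ge\frac2\kappa\,(f(x_k)-f_*). \tag{2.4}$$

For pd $P\in\mathcal L$, formula (2.1) shows that the map $B\mapsto P^{-1/2}BP^{-1/2}$ commutes with the projection onto $\mathcal L$. Moreover $\Phi$ is covariant under linear changes of variables. Hence both methods, and condition (2.3), are invariant under

$$x\mapsto P^{1/2}x,\qquad B\mapsto P^{-1/2}BP^{-1/2}. \tag{2.5}$$

This substitution takes $\mathcal F(P,\kappa)$ to $\mathcal F(I,\kappa)$.

## 3 Upper bounds for the $\mathcal{NS}$ and $\mathcal S$ methods

The inequality $\det B\le\det\mathcal L_B$ is proved in [7, Proposition 5.2]. For the $\mathcal S$ method we need a lower bound on the gap. Let

$$\psi(B)=\operatorname{tr}B-\log\det B-n.$$

This is the sum of the nonnegative numbers $\nu-1-\log\nu$ over the eigenvalues $\nu$ of $B$.

**Proposition 3.1.** *Let $B$ be pd, $D=\mathcal L_B$, $s\ne0$ and $r=s^TBs/s^TDs$. Then $\operatorname{tr}D=\operatorname{tr}B$ and*

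$$\log\det D-\log\det B\ge r-1-\log r\ge0.$$

*Proof.* By (2.1), $D$ is pd, $\operatorname{tr}D=\operatorname{tr}B$ and $\operatorname{tr}(D^{-1}B)=n$. So the left side equals $\psi(D^{-1/2}BD^{-1/2})$. The number $r$ lies between the extreme eigenvalues of this matrix, and $\nu-1-\log\nu$ is convex and nonnegative. □

**Theorem 3.2.** *Let $f\in\mathcal F(P,\kappa)$ with $P\in\mathcal L$ pd, let (2.3) hold, and set $\psi_0=\psi(P^{-1/2}B_0P^{-1/2})$. Then the iterates of (2.2) satisfy*

$$f(x_k)-f_*\le(f(x_0)-f_*)\cdot\begin{cases}\exp\left(-\dfrac{2c\,(k-\psi_0)}{\kappa}\right)&\mathcal{NS}\\[3mm] \exp\left(-\dfrac{2c\,(k-4\psi_0)}{e^5\kappa^2}\right)&\mathcal S.\end{cases}$$

*Proof.* By (2.5) we may take $P=I$. Let $k\ge1$ and put $\rho_j=(g_j^Ts_j)^2/(\|g_j\|^2\,y_j^Ts_j)$. By (2.3) and (2.4),

$$f(x_k)-f_*\le(f(x_0)-f_*)\exp\Big(-\frac{2c}\kappa\sum_{j<k}\rho_j\Big). \tag{3.1}$$

Define $\Delta_j=\psi(B_{j+1})-\psi(B_j)$ and

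$$t_j=\frac{\|D_js_j\|^2}{s_j^TD_js_j},\quad p_j=\frac{s_j^TD_js_j}{y_j^Ts_j},\quad r_j=\frac{s_j^TB_js_j}{s_j^TD_js_j},\quad h_j=\log\frac{\det D_j}{\det B_j}.$$

Then $\sum_{j<k}\Delta_j\ge-\psi_0$. The trace and the determinant of $\Phi$ give

$$\Delta_j=\frac{\|y_j\|^2}{y_j^Ts_j}-t_j-h_j+\log p_j,$$

so that, by (2.4),

$$\log p_j\ge\Delta_j+t_j+h_j-1. \tag{3.2}$$

In $\mathcal{NS}$ the gradient is parallel to $D_js_j$, so $\rho_j=p_j/t_j$. Since $h_j\ge0$ and $\log t_j\le t_j-1$, we get $\log\rho_j\ge\Delta_j$. By the arithmetic-geometric mean inequality,

$$\sum_{j<k}\rho_j\ge ke^{-\psi_0/k}\ge k-\psi_0.$$

With (3.1) this is the first bound.

In $\mathcal S$ the gradient is parallel to $B_js_j$. With $X_j=\|B_js_j\|/\|s_j\|$, (2.4) gives

$$\rho_j=(r_jp_j)^2\,\frac{y_j^Ts_j}{\|B_js_j\|^2}\ge\frac1\kappa\Big(\frac{r_jp_j}{X_j}\Big)^2. \tag{3.3}$$

By Proposition 3.1, $h_j+\log r_j\ge-1$. Hence (3.2) yields

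$$\sum_{j<k}\log(r_jp_j)\ge-\psi_0-2k+\sum_{j<k}t_j. \tag{3.4}$$

It remains to bound $X_j$. The Cauchy–Schwarz inequality gives $\|D_js_j\|\le t_j\|s_j\|$. For $j\ge1$, since $D_j$ is the best fit to $B_j$ in $\mathcal L$,

$$\|B_j-D_j\|_F\le\|B_j-D_{j-1}\|_F\le1+t_{j-1}.$$

Thus $\log X_j\le X_j/2\le(1+t_j+t_{j-1})/2$. For $j=0$, apply the inequality $\log\nu\le(\nu-1-\log\nu)+\frac12$ to the largest eigenvalue of $B_0$. It gives $\log X_0\le\psi_0+\frac12$. Therefore

$$\sum_{j<k}\log X_j\le\psi_0+\frac k2+\sum_{j<k}t_j. \tag{3.5}$$

By (3.3)–(3.5), $\sum_{j<k}\log(\kappa\rho_j)\ge-4\psi_0-5k$. As before it follows that $\sum_{j<k}\rho_j\ge e^{-5}(k-4\psi_0)/\kappa$, and (3.1) applies. □

Neither method uses $P$, $\kappa$ or $f_*$, so the theorem holds for all admissible $P$ at once. The second factor $\kappa$ for $\mathcal S$ enters in (3.3). The next two sections show that it cannot be removed.

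## 4 A limit system for the $\mathcal S$ method

The slow run of Theorem 5.1 is obtained by perturbing a solution of twelve equations, which are solved in this section.

If $g_k^Ts_{k-1}=0$, the inverse $BFGS$ formula [7, (2.6)] gives, for $B_k=\Phi(D_{k-1},s_{k-1},y_{k-1})$,

$$-B_k^{-1}g_k=-v_k+\frac{y_{k-1}^Tv_k}{y_{k-1}^Ts_{k-1}}\,s_{k-1},\qquad v_k=D_{k-1}^{-1}g_k. \tag{4.1}$$

We first describe the construction informally. It uses five coordinates and a small parameter $\delta$, and the eigenvalues of $D_k$ stay of order 1. The Hessian has two eigenvalues of order 1, two of order $\delta^2$ and one of order $\delta^4$. The last eigenvector is close to a coordinate axis. A preconditioner with entry $\delta^2$ on this axis would bring the condition number down to order $\delta^{-2}$.

Only the term $D_ks_ks_k^TD_k/s_k^TD_ks_k$ of the update can lower that entry of $D_k$. But the iterates oscillate with amplitude $1/\delta$ in the two directions of curvature $\delta^2$, and this makes the denominator of order $\delta^{-2}$. The remaining decrease is so small that the term $y_ky_k^T/y_k^Ts_k$ cancels it over every three steps.

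The system below is the limit $\delta=0$ of this picture. The numbers $m_k$ describe the oscillation, $W$ is its direction, and $g_k^+$ is the gradient in the other three coordinates.

Let $\eta>0$ be a parameter. The unknowns are

$$\zeta=(a_0,a_2,b_1,b_2,\alpha_1,\alpha_2,\beta_0,\beta_1,\beta_2,\mu_0,\mu_2,\omega).$$

With $\alpha_0=0$, set

$$\begin{gathered}g_0^+=(a_0,\eta^{-1},1)^T,\qquad g_1^+=(1,\eta b_1,1)^T,\qquad g_2^+=(a_2,\eta b_2,1)^T,\\ d_{k,1}=1+\eta^2\alpha_k,\qquad d_{k,2}=\beta_k,\qquad d_{k,3}=1\qquad(k=0,1,2),\\ m_0=\eta^{-2}-\mu_0,\qquad m_1=\eta^{-2},\qquad m_2=\eta^{-2}-\mu_2,\\ W=(w,1)^T,\qquad w=\eta\sqrt\omega.\end{gathered} \tag{4.2}$$

Extend $g_k^+$ and $d_{k,i}$ to $k\in\mathbb Z$ with period 3, and $m_k$ by $m_{k+3}=-m_k$. Write $g_{k,i}$ for the entries of $g_k^+$, and put

$$C_{jk}=\sum_{i=1}^3\frac{g_{j,i}\,g_{k,i}}{d_{k-1,i}},\qquad\sigma_k=m_{k+1}-m_k,\qquad N_k=2m_{k+2}\,\sigma_k. \tag{4.3}$$

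The equations, for $k=0,1,2$ and $i=1,2$, are

$$C_{k+1,k}=0, \tag{4.4}$$

$$\frac{C_{k-1,k}}{C_{kk}}=1-\frac{m_{k+1}}{m_{k+2}}, \tag{4.5}$$

$$2(d_{k+1,i}-d_{k,i})=\frac{(g_{k+1,i}-g_{k,i})^2}{N_k}-\frac{d_{k,i}^2W_i^2}{d_{k,1}W_1^2+d_{k,2}W_2^2}. \tag{4.6}$$

Call a solution of a square smooth system *regular* if the Jacobian is nonsingular there. Regularity is unaffected by multiplying an equation by a nonvanishing function, or by adding to it smooth multiples of the other equations. It is also unaffected by eliminating unknowns through equations whose Jacobian in those unknowns is nonsingular.

**Proposition 4.1.** *For all small $\eta>0$, the system (4.4)–(4.6) has a regular solution with $w,\,d_{k,i},\,N_k>0$ and with the following properties.*

*i) The matrix*

$$\Gamma=\begin{bmatrix}N_0-\sigma_0^2&-\sigma_0\sigma_1\\-\sigma_0\sigma_1&N_1-\sigma_1^2\end{bmatrix}$$

*is pd.*

*ii) Let $i\in\{1,2\}$, and let $\hat z_{-1},\hat z_0,\hat z_1$ be real numbers of modulus at most $\sum_{j=0}^2|g_{j+1,i}-g_{j,i}|/|2m_{j+2}|$. Then*

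$$K_i:=\sum_{k=0}^2\frac{2m_{k+2}}{C_{kk}}\Big(\frac{m_k}{d_{k-1,i}}-\frac{\hat z_{k-1}\,g_{k,i}}{d_{k-1,i}^2}\Big)<0.$$

*Proof.* We have $\sigma_0=\mu_0$, $\sigma_1=-\mu_2$ and

$$N_0=2m_2\mu_0,\qquad N_1=2m_0\mu_2,\qquad N_2=2m_1(m_0+m_2).$$

In (4.5) with $k=2$, use (4.4) to replace $C_{12}$ by

$$C_{12}-C_{21}=\eta^2\Big[-\frac{a_2\alpha_1}{d_{1,1}}+b_1b_2\Big(\frac1{\beta_1}-\frac1{\beta_0}\Big)\Big].$$

Then divide by $\eta^2$ the equations (4.5) with $k=0,2$ and the equations (4.6) with $i=1$. Where $\beta_k,\mu_0,\mu_2>0$, the resulting system extends smoothly to $\eta=0$. There it reads

$$1+a_0+\frac{b_1}{\beta_2}=0,\qquad 1+a_2=0,\qquad 1+a_0a_2+\frac{b_2}{\beta_1}=0, \tag{4.7}$$

$$\beta_2(1+a_0a_2)+b_2=-\mu_2,\qquad 1+a_0+\frac{b_1}{\beta_0}=4, \tag{4.8}$$

$$-a_2\alpha_1+b_1b_2\Big(\frac1{\beta_1}-\frac1{\beta_0}\Big)=\mu_0(1+a_2^2), \tag{4.9}$$

$$2\alpha_1=\frac{(1-a_0)^2}{2\mu_0}-\frac\omega{\beta_0},\qquad 2(\alpha_2-\alpha_1)=\frac{(a_2-1)^2}{2\mu_2}-\frac\omega{\beta_1},\qquad 2\alpha_2=\frac\omega{\beta_2}, \tag{4.10}$$

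$$2\beta_1=\beta_0+\frac1{2\mu_0},\qquad 2\beta_2=\beta_1,\qquad 2\beta_0=\beta_2. \tag{4.11}$$

Put $\beta=\beta_0>0$. From (4.11),

$$\beta_1=4\beta,\qquad\beta_2=2\beta,\qquad\mu_0=\frac1{14\beta}.$$

From (4.7) and (4.8), in this order,

$$a_2=-1,\qquad(a_0,b_1)=(-5,8\beta),\qquad b_2=-24\beta,\qquad\mu_2=12\beta.$$

From (4.10),

$$\omega=144\beta^2+\frac2{21},\qquad\alpha_1=54\beta-\frac1{21\beta},\qquad\alpha_2=\frac\omega{4\beta}.$$

Each of these eliminations solves a nonsingular linear system (with $1/\mu_0$ in place of $\mu_0$). The remaining equation (4.9) becomes

$$198\beta=\frac4{21\beta},$$

which has the simple root $\beta=\sqrt{2/2079}$. So the system at $\eta=0$ has a regular solution, with $\beta_k,\mu_0,\mu_2,\omega>0$. By the implicit function theorem it continues to a regular solution for small $\eta>0$, with $w,d_{k,i},N_k>0$.

Property i) holds because $N_0,N_1\to+\infty$ as $\eta\to0$, while $\sigma_0,\sigma_1$ stay bounded.

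For ii), note that $\hat z_{k-1}=O(\eta)$, $g_{k,i}=O(\eta^{-1})$ and $C_{kk}\ge1$. So the terms containing $\hat z$ are $O(\eta^{-2})$. The remaining term with $k=0$ is also $O(\eta^{-2})$, since $\eta^2C_{00}\to1/\beta_2$. Finally $C_{11},C_{22}\to2$ and $\eta^4m_1m_3,\ \eta^4m_2m_4\to-1$. Hence

$$\eta^4K_i=-\frac1{d_{0,i}}-\frac1{d_{1,i}}+o(1),$$

which is negative for small $\eta$. □

## 5 A lower bound for the $\mathcal S$ method

We can now prove the main result.

**Theorem 5.1.** *There are absolute constants $M$ and $\kappa_0$ with the following property. Let $\mathcal L$ be any algebra as in Sect. 2, with $n\ge5$, and let $\kappa\ge\kappa_0$. Then there are a pd matrix $A$ with spectrum in $[1/\kappa,1]$, a point $x_0\neq0$ and a pd matrix $B_0$ with $\psi(B_0)\le M\kappa$, such that the $\mathcal S$ method with exact line searches, applied to $f(x)=\frac12x^TAx$, satisfies*

$$f(x_k)\ge\Big(1-\frac M{\kappa^2}\Big)^kf(x_0)\qquad\text{for all }k\ge0.$$

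*Proof.* Fix $\eta$ and a solution as in Proposition 4.1. We construct the gradients, the steps and the matrices $D_k$ first, and recover $A$ from them.

*Step 1: coordinates.* Since $n\ge5$, we can choose two mutually orthogonal planes $E_1,E_2$ and a further projection $\Pi$ among the $\Pi_j$, with range orthogonal to both, such that each $E_i$ is of one of the following two types.

- $E_i$ is the range of one $\Pi_j$ of rank 2. Then set $\iota_i=0$, and let $e_i,e_i'$ be any orthonormal basis of $E_i$.
- $E_i$ is the sum of the ranges of two $\Pi_j$ of rank 1. Then set $\iota_i=1$, and choose the orthonormal basis so that $e_i\pm e_i'$ span these ranges.

In both cases, by (2.1), the projection onto $\mathcal L$ acts on the diagonal block belonging to $E_i$ as

$$\begin{bmatrix}X_{11}&X_{12}\\X_{12}&X_{22}\end{bmatrix}\mapsto\begin{bmatrix}\frac12(X_{11}+X_{22})&\iota_iX_{12}\\\iota_iX_{12}&\frac12(X_{11}+X_{22})\end{bmatrix}. \tag{5.1}$$

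Let $e_3$ be a unit vector in the range of $\Pi$. All points, steps and gradients will lie in the span of $e_1,e_2,e_3,e_1',e_2'$. We write $x^+\in\mathbb R^3$ for the first three coordinates of $x$, and $x^-\in\mathbb R^2$ for the last two. Let $J$ be the reflection that changes the sign of $e_1',e_2'$. By (5.1), the map $X\mapsto JXJ$ commutes with the projection onto $\mathcal L$.

*Step 2: the equations.* Let $\delta>0$ be small and $q=1-\delta^4$. There are 27 unknowns:

$$\zeta,\ \nu_0,\nu_1,\nu_2;\qquad z_{k,i}\ \ (k=0,1,2,\ i=1,2),\ \ \xi_1,\xi_2,u;\qquad\chi_1,\chi_2,\tau.$$

Set $\xi_0=\chi_0=0$. For $k=0,1,2$ keep the definitions (4.2), with two changes:

$$g_{1,3}=1+\delta\tau,\qquad d_{k,3}=1+\delta^2\chi_k.$$

Extend these data to $k\in\mathbb Z$ as follows. The shift $k\mapsto k+3$ multiplies $g_k^+$ by $q$, multiplies $m_k,\nu_k,\xi_k$ by $-q$, changes the sign of $z_{k,i}$, and fixes $d_{k,i}$ and $\chi_k$.

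Put

$$V=(u,1-uw)^T,\qquad Z=(1,-w)^T,\qquad\bar A=VV^T+ZZ^T.$$

Then $V^TW=1$ and $Z^TW=0$, so $\bar A$ is pd and $\bar AW=V$. Define

$$x_k^-=\delta^{-1}m_kW+\delta\,\xi_k(1,0)^T,\qquad g_k^-=\delta^2\bar Ax_k^-,\qquad s_k^-=x_{k+1}^--x_k^-.$$

Let $D_k$ be the block diagonal matrix equal to

$$\begin{bmatrix}d_{k,i}&\delta z_{k,i}\\\delta z_{k,i}&d_{k,i}\end{bmatrix}$$

on $E_i$, to $d_{k,3}I$ on the range of $\Pi$, and to $I$ elsewhere.

With $g_k=(g_k^+,g_k^-)$, $y_k=g_{k+1}-g_k$ and $\sigma_k=m_{k+1}-m_k$, we now set

$$\begin{gathered}v_k=D_{k-1}^{-1}g_k,\qquad C_{jk}=g_j^Tv_k,\qquad N_k=\nu_k\sigma_k,\\ \theta_k=1-\frac{C_{k-1,k}}{C_{kk}},\qquad\lambda_k=\frac{N_k}{C_{kk}},\qquad\gamma_k=\theta_k\frac{N_k}{N_{k-1}}.\end{gathered}$$

We work near the values $\delta=0$, $\zeta$ as in Proposition 4.1, and $\nu_k=2m_{k+2}$. At these values $C_{jk}$ and $N_k$ agree with (4.3), and $\gamma_0\gamma_1\gamma_2=-1$ by (4.5). Nearby $\gamma_0\gamma_1\gamma_2\ne q$, so there is a unique sequence $s_k^+$ with

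$$s_k^+=\gamma_ks_{k-1}^+-\lambda_kv_k^+,\qquad s_{k+3}^+=q\,s_k^+. \tag{5.2}$$

Let $s_k=(s_k^+,s_k^-)$. For $k=0,1,2$ we impose

$$C_{k+1,k}=0,\qquad g_{k+1}^Ts_k=0, \tag{5.3}$$

$$s_k^-=\gamma_ks_{k-1}^--\lambda_kv_k^-, \tag{5.4}$$

$$D_{k+1}=\mathcal L_{Q_k},\qquad Q_k=D_k+\frac{y_ky_k^T}{N_k}-\frac{D_ks_ks_k^TD_k}{s_k^TD_ks_k}. \tag{5.5}$$

For each $k$, (5.5) consists of five scalar equations, one for each of $d_{k+1,1},d_{k+1,2},d_{k+1,3},z_{k+1,1},z_{k+1,2}$. So there are $6+6+15=27$ equations. The shift $k\mapsto k+3$ acts as $qJ$ on $g_k,v_k,s_k$ and as conjugation by $J$ on $D_k$. Hence the equations for $k=0,1,2$ imply those for all $k$.

*Step 3: solution for small $\delta$.* The quantities $C_{jk}$ and $s_k^+$ extend smoothly to $\delta=0$. So do $\delta s_k^-$, $g_k^-/\delta$, $\bar v_k:=v_k^-/\delta$ and $T_k:=\delta^2s_k^TD_ks_k$. At $\delta=0$ their values are

$$\begin{gathered}\delta s_k^-=\sigma_kW,\qquad g_k^-/\delta=m_kV,\\ \bar v_{k,i}=\frac{m_kV_i}{d_{k-1,i}}-\frac{z_{k-1,i}\,g_{k,i}}{d_{k-1,i}^2},\qquad T_k=\sigma_k^2\,(d_{k,1}W_1^2+d_{k,2}W_2^2).\end{gathered}$$

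We split the equations into three groups and scale them so that they too are smooth at $\delta=0$. We then show that at $\delta=0$ they have a regular solution.

(a) Take (5.3), the second component of (5.4) multiplied by $\delta$, and the equations for $d_{k+1,1},d_{k+1,2}$ in (5.5). At $\delta=0$ these 15 equations involve only $\zeta$ and the $\nu_k$. They are (4.4), then (4.6) with $N_k=\nu_k\sigma_k$, and

$$\sigma_k=\gamma_k\sigma_{k-1},\qquad(g_{k+1}^+)^Ts_k^++m_{k+1}\sigma_k=0. \tag{5.6}$$

The first equation in (5.6) is equivalent to $\nu_{k-1}=\theta_k\nu_k$.

For the second, fix $k$ and put $\ell_j=-(g_{k+1}^+)^Ts_j^+/N_j$. This sequence has period 3, and (5.2) gives $\ell_j=\theta_j\ell_{j-1}+C_{k+1,j}/C_{jj}$. Thus

$$\ell_{k+1}=\theta_{k+1}\ell_k+1,\qquad\ell_{k+2}=\theta_{k+2}\theta_{k+1}\ell_k+1,\qquad\ell_k=\frac{\theta_k+C_{k+1,k}/C_{kk}}{1-\theta_0\theta_1\theta_2}.$$

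The second equation in (5.6) says that $m_{k+1}=\nu_k\ell_k$. The relations $\nu_{j-1}=\theta_j\nu_j$ give $\theta_0\theta_1\theta_2=-1$. So, after adding smooth multiples of these relations and of (4.4), the equation becomes $\nu_{k-1}=2m_{k+1}$.

Eliminating the $\nu_k$ now leaves exactly (4.4)–(4.6). Hence group (a) has a regular solution, given by Proposition 4.1 and $\nu_k=2m_{k+2}$. We fix these values in (b) and (c).

(b) Take the off-diagonal equations in (5.5), divided by $\delta$, and (5.4) multiplied by $Z^T/\delta$. At $\delta=0$ the former read

$$z_{k+1,i}=\iota_i\Big[(1-\pi_{k,i})z_{k,i}+V_i\,\frac{g_{k+1,i}-g_{k,i}}{\nu_k}-\frac{d_{k,i}^2\,s_{k,i}^+\,\sigma_kW_i}{T_k}\Big], \tag{5.7}$$

where $\pi_{k,i}=d_{k,i}\sigma_k^2W_i^2/T_k\in(0,1)$. By (5.6), the latter read, after division by $\sigma_k$,

$$\varphi_k-\varphi_{k-1}+\frac{\nu_k}{C_{kk}}\,Z^T\bar v_k=0,\qquad\varphi_k=\frac{\xi_{k+1}-\xi_k}{\sigma_k}. \tag{5.8}$$

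These are nine affine equations in the nine unknowns $z_{k,i},\xi_1,\xi_2,u$. We show that the homogeneous system has only the zero solution.

In the homogeneous system $V$ is replaced by $uZ$, and the last term of (5.7) is dropped. Iterate (5.7) three times and use $z_{k+3,i}=-z_{k,i}$ and $0<1-\pi_{k,i}<1$. This gives $z_{k,i}=uZ_i\hat z_{k,i}$, with

$$|\hat z_{k,i}|\le\sum_{j=0}^2\frac{|g_{j+1,i}-g_{j,i}|}{|\nu_j|}.$$

The sequence $\varphi_k$ has period 3, so summing (5.8) over a period gives $u(K_1+w^2K_2)=0$. By Proposition 4.1 ii), $u=0$, and then all $z_{k,i}$ vanish.

Now $\varphi_k$ is a constant $\varphi$. The sequence $\xi_k-\varphi m_k$ is constant and changes sign under $k\mapsto k+3$, so it is zero. Since $\xi_0=0\ne m_0$, we get $\varphi=0$ and $\xi_k=0$. Thus group (b) has a unique solution, which is regular.

(c) Take the equations for $d_{k+1,3}$ in (5.5), divided by $\delta^2$. The third entries of $y_0^+,y_1^+,y_2^+$ are $\delta\tau,-\delta\tau,-\delta^4$. So at $\delta=0$ the equations read

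$$(\operatorname{tr}\Pi)(\chi_{k+1}-\chi_k)=\frac{\tau_k^2}{N_k}-\frac{(s_{k,3}^+)^2}{T_k},\qquad(\tau_0,\tau_1,\tau_2)=(\tau,-\tau,0).$$

Their sum is

$$\tau^2\Big(\frac1{N_0}+\frac1{N_1}\Big)=\sum_{k=0}^2\frac{(s_{k,3}^+)^2}{T_k}.$$

The right side depends only on the unknowns of (a). It is positive, because $s_{k,3}^+-\gamma_ks_{k-1,3}^+=-\lambda_k\ne0$. So there is a simple root $\tau>0$, and two of the equations then determine $\chi_1,\chi_2$ linearly.

At $\delta=0$ the full Jacobian is block triangular, with the nonsingular diagonal blocks found in (a), (b), (c). By the implicit function theorem, (5.3)–(5.5) have a solution for all small $\delta>0$, and it converges as $\delta\to0$. For small $\delta$ the matrices $D_k$ are pd, $N_k,\lambda_k>0$ and $\gamma_k\ne0$.

*Step 4: the quadratic function.* By (5.2) and (5.4), $s_k=\gamma_ks_{k-1}-\lambda_kv_k$. Together with (5.3) and $y_{k-1}^Tv_k=\theta_kC_{kk}$, this gives

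$$\begin{gathered}y_k^Ts_k=-g_k^Ts_k=\lambda_kC_{kk}=N_k,\\ y_{k-1}^Ts_k=\gamma_kN_{k-1}-\lambda_k\theta_kC_{kk}=0,\\ y_k^Ts_{k-1}=g_{k+1}^Ts_{k-1}=\gamma_k^{-1}\,(g_{k+1}^Ts_k+\lambda_kC_{k+1,k})=0.\end{gathered} \tag{5.9}$$

The numbers $(y_j^-)^Ts_k^-=\delta^2(s_j^-)^T\bar As_k^-$ are symmetric in $j,k$, and they tend to $\sigma_j\sigma_k$ as $\delta\to0$. Hence

$$(y_{k-1}^+)^Ts_k^+=(y_k^+)^Ts_{k-1}^+, \tag{5.10}$$

and the matrix $[(y_j^+)^Ts_k^+]_{j,k=0,1}$ tends to the pd matrix $\Gamma$ of Proposition 4.1.

In particular $y_0^+,y_1^+$ are independent at $\delta=0$. The third row of

$$Y=[\,y_0^+,\ y_1^+,\ g_0^+\,]$$

is $(\delta\tau,-\delta\tau,1)$, so $Y$ tends to a nonsingular matrix. Therefore $g_0^+,g_1^+,g_2^+$ is a basis of $\mathbb R^3$. So is $y_0^+,y_1^+,y_2^+$, since the sum of these vectors is $(q-1)g_0^+$.

Set $x_k^+=-\sum_{j\ge k}s_j^+$, and define the $3\times3$ matrix $H$ by $Hg_k^+=x_k^+$ for $k=0,1,2$. Both sides are multiplied by $q$ under the shift, so this holds for all $k$, and $Hy_k^+=s_k^+$. By (5.10) for $k=1,2,3$, the matrix $H$ is symmetric.

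Let $x_k=(x_k^+,x_k^-)$. The symmetry of $H$ and $\bar A$ gives

$$g_{k+1}^Tx_{k+1}-g_k^Tx_k=(g_k+g_{k+1})^Ts_k=-N_k.$$

Since $g_3^Tx_3=q^2g_0^Tx_0$ and $(g_0^-)^Tx_0^-=O(1)$, it follows that

$$(g_0^+)^THg_0^+=\frac{N_0+N_1+N_2}{1-q^2}+O(1).$$

Consider $G=Y^THY$. Its leading $2\times2$ block tends to $\Gamma$. Its last diagonal entry is positive and of exact order $\delta^{-4}$. Its other entries $(s_j^+)^Tg_0^+$ are bounded. So for small $\delta$ the matrix $G$ is pd, with $\det G=O(\delta^{-4})$. Moreover $G^{-1}$ is bounded, and its last row and column are $O(\delta^4)$. Therefore $A^+:=H^{-1}=YG^{-1}Y^T$ is pd, and

$$A^+=O(1),\qquad A^+_{33}=O(\delta^2),\qquad1/\det A^+=O(\delta^{-4}). \tag{5.11}$$

Let $P=I-(1-\delta^2)\Pi\in\mathcal L$. Let $A$ equal $A^+\oplus\delta^2\bar A$ on our five coordinates, and $P$ on their orthogonal complement. Then $A$ is pd and $g_k=Ax_k$ for all $k$.

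For $k\ge0$ put $B_k=\Phi(D_{k-1},s_{k-1},y_{k-1})$. By (5.5) and (5.9), $B_k$ is pd and $\mathcal L_{B_k}=D_k$. Since $\gamma_k=\lambda_ky_{k-1}^Tv_k/N_{k-1}$, formula (4.1) gives $s_k=-\lambda_kB_k^{-1}g_k$. By (5.3) the step is exact. So $\{x_k\}_{k\ge0}$ is a run of $\mathcal S$ with exact line searches on $f(x)=\frac12x^TAx$. Since $f(x_k)$ decreases and $f(x_{k+3})=q^2f(x_k)$,

$$f(x_k)\ge f(x_{3k})=q^{2k}f(x_0)\ge(1-2\delta^4)^kf(x_0). \tag{5.12}$$

*Step 5: the condition number.* By (5.11), the $3\times3$ block of $P^{-1/2}AP^{-1/2}$ has bounded trace, and its determinant is at least a constant times $\delta^2$. The other blocks are $\delta^2\bar A$ and $I$. So the spectrum of $P^{-1/2}AP^{-1/2}$ lies in $[c'\delta^2,c'']$, for some constants $c',c''>0$.

Given a large $\kappa$, choose $\delta^2=c''/(c'\kappa)$ and apply (2.5) with the matrix $c''P$. The new Hessian has spectrum in $[1/\kappa,1]$, and (5.12) is the required estimate.

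It remains to bound $\psi(B_0)$. Let $E$ be the sum of $E_1$, $E_2$ and the range of $\Pi$, so that $\dim E\le6$. Before the substitution, the block of $B_0$ on $E$ has bounded trace. Its determinant is $\delta^2N_{-1}\det D_{-1}/T_{-1}$, which is of exact order $\delta^2$. After the substitution the trace is $O(\kappa)$ and the determinant is bounded away from zero. The block on $E^\perp$ does not affect the iterates, and we reset it to $I$. Then $\psi(B_0)=O(\kappa)$.

All constants depend on $\mathcal L$ only through $\iota_1$, $\iota_2$ and $\operatorname{tr}\Pi$. They can therefore be taken absolute. □

Before the substitution of Step 5, the matrices $D_k$ and $D_k^{-1}$ are bounded. On the other hand $\|A^{-1}\|\ge\|H\|$ is at least of order $\delta^{-4}$, and $\|A\|$ is bounded away from zero because $A^+s_0^+=y_0^+$. So at every step the preconditioned Hessian $D_k^{-1/2}AD_k^{-1/2}$ has condition number at least of order $\kappa^2$, as claimed in Sect. 1.

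## 6 Iteration complexity

A step of either method costs two $U$-transforms and $O(n)$ further flops [7, Theorem 6.1], so it suffices to compare numbers of steps. We first check that the bound for $\mathcal{NS}$ also has the right order. The example is the classical worst case of steepest descent.

**Proposition 6.1.** *Let $n\ge2$ and $\kappa>1$. There are a pd matrix $A$ with spectrum in $[1/\kappa,1]$ and a point $x_0\neq0$ such that, for every pd $B_0$, the $\mathcal{NS}$ method with exact line searches on $f(x)=\frac12x^TAx$ gives*

$$f(x_k)=\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2k}f(x_0).$$

*Proof.* Take one plane with basis $e,e'$ as in Step 1 above. Let $A=I-(1-1/\kappa)e'e'^T$ and $g_0=e+e'$. The vectors $e\pm e'$ are eigenvectors of every real symmetric matrix of $\mathcal L$. So, if $g_k$ is parallel to one of them, the $\mathcal{NS}$ step is a steepest descent step, and $g_{k+1}$ is parallel to the other. Each step multiplies $f$ by

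$$1-\frac{\|g_k\|^4}{(g_k^TAg_k)(g_k^TA^{-1}g_k)}=1-\frac{4\kappa}{(\kappa+1)^2}.\qquad\square$$

Let $R_{\mathcal S}(\kappa)$ and $R_{\mathcal{NS}}(\kappa)$ be the suprema of $\limsup_k\,(f(x_k)-f_*)^{1/k}$ for the two methods with exact line searches. The suprema are taken over all strictly convex quadratics with $\kappa_{\mathcal L}(f)\le\kappa$, all $x_0$ and all pd $B_0$. Theorems 3.2 and 5.1 and Proposition 6.1 give (1.1) in the following form.

**Corollary 6.2.** *For every algebra $\mathcal L$ as in Sect. 2 with $n\ge5$, and every $\kappa\ge\kappa_0$,*

$$1-\frac4\kappa\le R_{\mathcal{NS}}(\kappa)\le\exp\Big(-\frac1\kappa\Big),\qquad\quad1-\frac M{\kappa^2}\le R_{\mathcal S}(\kappa)\le\exp\Big(-\frac1{e^5\kappa^2}\Big).$$

*The same orders in $\kappa$ hold if the suprema are taken over all $f$ with $\kappa_{\mathcal L}(f)\le\kappa$ and all Wolfe steps, with fixed constants $c_1\le1/2$ and $c_2$.*

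The two methods can also be compared on a single problem. Take $A$, $x_0$ and $B_0$ from Theorem 5.1, and let $0<\varepsilon\le1/2$. To reach $f(x_k)\le\varepsilon f(x_0)$ with exact line searches, the $\mathcal S$ method needs $\Omega(\kappa^2\log\frac1\varepsilon)$ steps. Since $\psi(B_0)=O(\kappa)$, the $\mathcal{NS}$ method started from the same data needs $O(\kappa\log\frac1\varepsilon)$ steps, and so does steepest descent.

These are worst-case statements, and they do not conflict with the experiments that favour $\mathcal S$. The slow run starts from a specially chosen pair $x_0,B_0$. We have not shown that it attracts nearby runs, or that the same rate occurs with $B_0=I$. It does show that any rate for $\mathcal S$ better than $1-\Theta(1/\kappa^2)$, for a fixed algebra of order $n\ge5$, must restrict the problem, the initial data or the algorithm.

## References

1. A. Bortoletti, C. Di Fiore, S. Fanelli, P. Zellini: A new class of quasi-Newtonian methods for optimal learning in MLP-networks. IEEE Trans. Neural Networks, **14**, 263–273 (2003)
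2. R. H. Byrd, J. Nocedal: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal., **26**, 727–739 (1989)
3. S. Cipolla, C. Di Fiore, F. Tudisco, P. Zellini: Adaptive matrix algebras in unconstrained minimization. Linear Algebra Appl., **471**, 544–568 (2015)
4. S. Cipolla, C. Di Fiore, P. Zellini: A variation of Broyden class methods using Householder adaptive transforms. Comput. Optim. Appl., **77**, 433–463 (2020)
5. Y.-H. Dai: Convergence properties of the BFGS algorithm. SIAM J. Optim., **13**, 693–701 (2002)
6. C. Di Fiore: Structured matrices in unconstrained minimization methods. Contemp. Math., **323**, 205–219 (2003)
7. C. Di Fiore, S. Fanelli, F. Lepore, P. Zellini: Matrix algebras in Quasi-Newton methods for unconstrained minimization. Numer. Math., **94**, 479–500 (2003)
8. L. Ding, Q. Jin, J. Yang, B. Zhou: On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009 (2026)
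9. W. Gao, Y.-C. Chu, Y. Ye, M. Udell: Gradient methods with online scaling. arXiv:2411.01803 (2024)
10. J. Ch. Gilbert, C. Lemaréchal: Some numerical experiments with variable-storage quasi-Newton algorithms. Math. Programming, **45**, 407–435 (1989)
11. Q. Jin, R. Jiang, A. Mokhtari: Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search. Adv. Neural Inf. Process. Syst., **37**, 16810–16851 (2024)
12. A. V. Knyazev, I. Lashuk: Steepest descent and conjugate gradient methods with variable preconditioning. SIAM J. Matrix Anal. Appl., **29**, 1267–1280 (2007)
13. F. Kunstner, V. S. Portella, M. Schmidt, N. Harvey: Searching for optimal per-coordinate step-sizes with multidimensional backtracking. Adv. Neural Inf. Process. Syst., **36** (2023)
14. Yu. Nesterov: Lectures on Convex Optimization, 2nd edn. Cham: Springer 2018
15. M. J. D. Powell: Nonconvex minimization calculations and the conjugate gradient method. Lecture Notes in Math., **1066**, 122–141 (1984)
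16. M. L. Sahari, R. Khaldi: Quasi-Newton type of diagonal updating for the L-BFGS method. Acta Math. Univ. Comenianae, **78**, 173–181 (2009)
17. D. F. Shanno: Conjugate gradient methods with inexact searches. Math. Oper. Res., **3**, 244–256 (1978)
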